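\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\newtheorem{thm}{Theorem}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ac}{\mathcal A}
\newcommand{\bc}{\mathcal B}
\newcommand{\cc}{\mathcal C}
\newcommand{\ic}{\mathcal I}
\newcommand{\uc}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\newcommand{\un}{^{(n)}}
\newcommand{\KL}{D_{KL}}

\title{On the optimal accuracy of typical encodings of stationary sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how accurately one sequence of coordinate-wise encodings, chosen before the source, can realize the entropy convolution for stationary multivariate sources. The output rates are assumed to lie a fixed margin below the successive conditional entropy rates. For almost every sequence of encodings and all such sources at once, the non-normalized errors, reduced by a term that measures the failure of equipartition, are summable over the block length. Up to an exponentially small term, the tail of the sum is at most $1+\eps$ times the redundancy of the source. We then show that no encodings of positive rate improve either the summability or the constant. Every non-negative sequence that has a small sum $\delta$ and starts late enough is dominated, term by term, by the errors for a single ergodic source. This source has redundancy at most $(1+\eps)\delta$ and an exponentially small equipartition term.
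\end{abstract}

\maketitle

\section{Introduction}

When a multivariate source is encoded coordinate by coordinate, the entropy profile of the output is bounded by the convolution of the profile of the source with that of the output alphabets. Matúš \cite{Mat07} proved that this bound is asymptotically attained for memoryless sources. That most encodings attain it was shown for bivariate ergodic sources in \cite{MK10}, and for any number of coordinates by Kupsa \cite{Kup20}. For a fixed source, only a doubly exponentially small proportion of the encodings of $n$-blocks miss the convolution by more than $\eps n$.

There are two natural ways to strengthen this statement. One can ask for an error much smaller than $\eps n$, and one can ask for encodings that do not depend on the source. For a fixed memoryless source and an output rate below its entropy, random hashing gives an exponentially small error (cf.\ \cite{BBCM95}). Universal generators of uniform outputs are known for sources of finite memory \cite{SW15}. For the class of all ergodic sources, Visweswariah, Kulkarni and Verdú \cite{VKV98} obtained an entropy error $o(n)$ from the Lempel--Ziv code, and Garivier \cite{Gar26} recently obtained a deficiency $o(n)$ from a variant of the Peres transform. Bárány, Simon and Śpiewak \cite{BSS24} proved that, under a transversality condition, a typical projection gives the expected dimension to all ergodic measures simultaneously. This again corresponds to the accuracy $o(n)$.

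We determine how far the two improvements can be made together, for stationary sources and output rates below the successive conditional entropy rates. Let $D_n$ be the non-normalized distance of the output profile from the convolution at block length $n$. The optimal bound concerns the sum of the $D_n$.

In Theorem \ref{thm:upper} we show that for almost every sequence of encodings, and for all these sources at once, the tail of $\sum D_n$ is essentially bounded by the redundancy of the source. By redundancy we mean the excess of its block entropy per letter over its entropy rate. Each $D_n$ must first be reduced by a term coming from the atypical words of the source.

Theorem \ref{thm:lower} is the matching lower bound, and it holds for \emph{every} sequence of encodings of positive rate. A small amount $\delta$ of error can be distributed over the large block lengths in any prescribed way. It is then forced by one ergodic source that is close to a given memoryless source and has redundancy at most $(1+\eps)\delta$. Hence the optimal errors are summable in entropy and square-summable in total variation, and nothing better is possible (Corollary \ref{cor:main}).

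The upper bound is a compression argument built from maximum-likelihood codes in the sense of Shtarkov \cite{Sht87}. The shifts of a block play the role of the seeds of an extractor. For one block length, the relation between error and redundancy is analogous to the bounds on the degree of extractors in \cite{RT00}. The lower bound uses random Riesz products at all scales. Its statement is modelled on the coefficient problem of harmonic analysis \cite{LKK77,Naz98}.

Sections \ref{sec:equi} and \ref{sec:multi} fix the notation. The theorems are stated in Section \ref{sec:main}, illustrated in Section \ref{sec:examples}, and proved in the last section.

\section{Equipartition property and redundancy}\label{sec:equi}

Logarithms are natural, $a^+=\max(a,0)$ and $\hat k=\{1,\dots,k\}$. For a random variable $V$ with finitely many values, $\ic_V=-\ln\PP_V(V)$ is its information function. The uniform distribution on a finite set is denoted by $\uc$.

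A \emph{source} is a stationary process $(X(t))_{t\ge1}$ with values in a finite set $\ac=\prod_{i\le k}\ac_i$. For $I\subset\hat k$, we write $X_I\un$ for the first $n$ letters of the coordinates in $I$. The index $>i$ stands for $\{i+1,\dots,k\}$. The entropy rates $h_I=\lim H(X_I\un)/n$ form the profile of the source.

The \emph{redundancy} of order $m$ is
$$R(m)=\frac1mH(X^{(m)})-h_{\hat k}.$$
It is non-increasing and tends to zero. The value $R(1)$ is the mutual information between one letter and its past.

We measure the failure of equipartition with tolerance $\eta>0$ by
$$\tau_n(\eta)=\max_{I\subset\hat k}\ \sup_{r\ge1}\ \PP\Big(\big|\ic_{X_I^{(r)}}-rh_I\big|>\eta\max(r,n)\Big).$$
For an ergodic source, $\tau_n(\eta)\to0$ by the Shannon--McMillan theorem. For a memoryless source, the convergence is exponential by Hoeffding's inequality.

\section{Encodings of multivariate sources}\label{sec:multi}

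Fix $1\le\ell\le k$ and output alphabets $\bc_i\un$, $i\le\ell$, such that
$$\frac1n\ln|\bc_i\un|\to b_i<\infty.$$
Put $\bc\un=\prod_{i\le\ell}\bc_i\un$ and $b=\sum_{i\le\ell}b_i$. A \emph{sequence of encodings} $f$ is a family of maps $f_i\un:\ac_i^n\to\bc_i\un$, where $i\le\ell$ and $n\ge1$. ``Almost every $f$'' refers to the measure under which all values of all these maps are independent and uniform.

The output consists of $Z\un=(f_i\un(X_i\un))_{i\le\ell}$ and the unencoded part $X_{>\ell}\un$. Its \emph{defect} is
$$D_n=\ln|\bc\un|-H(Z\un\mid X_{>\ell}\un).$$
This is the divergence of the law of the output from $\uc\times\PP_{X_{>\ell}\un}$. Let $\Delta_n\in[0,1]$ be the total variation distance between the same two laws. By Pinsker's inequality, $D_n\ge2\Delta_n^2$.

We consider sources that satisfy, for a given $\gamma>0$,
\begin{equation}\label{eq:rates}
b_i+\gamma\le h_{\{i,\dots,k\}}-h_{\{i+1,\dots,k\}},\qquad i\le\ell.
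\end{equation}
For $\ell=1$ and varying $\gamma$, this covers all rates below the conditional entropy rate. For general $\ell$, the encoded coordinates can be numbered in any order, and the total rate $b$ can be arbitrarily close to their conditional entropy rate given the other coordinates.

The convolution studied in \cite{Mat07,Kup20} is the vector
$$\big(\vec H(X\un)*\vec H(\bc\un)\big)_I=\min_{J\subset I\cap\hat\ell}\Big(H(X\un_{I\setminus J})+\sum_{i\in J}\ln|\bc_i\un|\Big),\qquad I\subset\hat k.$$
Let $\vec H(f(X\un))$ be the vector of the entropies of the sub-vectors of the output. The defect is exactly the error estimated in \cite{Kup20}.

\begin{pro}
Suppose that \eqref{eq:rates} holds and that $n$ is so large that $\ln|\bc_i\un|\le n(b_i+\gamma)$ for $i\le\ell$. Then
$$D_n=\big\lVert\vec H(f(X\un))-\vec H(X\un)*\vec H(\bc\un)\big\rVert_{\max}.$$
\end{pro}

\begin{proof}
The sequence $H(X_i\un\mid X_{>i}\un)$ is subadditive, so its $n$-th term is at least $n(b_i+\gamma)\ge\ln|\bc_i\un|$. By the chain rule, the minimum in the convolution is attained at $J=I\cap\hat\ell$. The error at $I$ is then the divergence between the $I$-marginals of the two laws that define $D_n$. It is largest for $I=\hat k$.
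\end{proof}

\section{Typical encodings and the lower bound}\label{sec:main}

In the first theorem, the source may depend on the encodings in any way.

\begin{thm}\label{thm:upper}
Let $\eps,\gamma>0$. There are $\eta>0$ and an integer $Q$, depending only on $\eps$, $\gamma$ and $|\ac|$, such that for almost every $f$ there is $m_0$ with the following property. For every source satisfying \eqref{eq:rates}, the numbers
$$E_n=\max\Big\{\big(D_n-4\tau_n(\eta)\ln|\bc\un|\big)^+,\ \frac1\ell\Big(\big(\Delta_n-4\ell\tau_n(\eta)\big)^+\Big)^2\Big\}$$
satisfy
\begin{equation}\label{eq:main}
\sum_{n>Qm}E_n\le(1+\eps)R(m)+e^{-m},\qquad m\ge m_0.
\end{equation}
\end{thm}

The second theorem does not use the coordinate-wise structure. Its proof applies when $Z\un$ is an arbitrary function of $X\un$ with values in $\bc\un$.

\begin{thm}\label{thm:lower}
Let $b>0$, let $p$ be a probability on $\ac$ with marginals $p_I$, and let $\eps,\eta\in(0,1]$. There are $\delta_0,c>0$ such that for every $\delta\in(0,\delta_0]$ there is $N$ with the following property. For every sequence of encodings $f$ and all numbers $d_n\ge0$ with $\sum_{n>N}d_n\le\delta$, there is an ergodic source such that
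\begin{enumerate}
\item[(i)] $D_n\ge2\Delta_n^2\ge d_n$ for all $n>N$,
\item[(ii)] $R(1)\le(1+\eps)\delta$,
\item[(iii)] $|h_I-H(p_I)|\le\eta$ for all $I\subset\hat k$, and $\tau_n(\eta)\le e^{-cn}$ for all $n>N$.
\end{enumerate}
\end{thm}

Both proofs are given in the last section. Together, the theorems identify the best possible accuracy.

\begin{cor}\label{cor:main}
Let $b,\gamma>0$ and $b_i+\gamma<\ln|\ac_i|$ for $i\le\ell$. For a sufficiently small $\eta>0$, let $\mathcal S$ be the class of ergodic sources that satisfy \eqref{eq:rates} and $\sum_nn\tau_n(\eta)<\infty$.
\begin{enumerate}
\item[(a)] For almost every $f$, all sources in $\mathcal S$ have $\sum_nD_n<\infty$, and hence $\sum_n\Delta_n^2<\infty$.
\item[(b)] For every $f$ and every summable sequence $d_n\ge0$, some source in $\mathcal S$ has $D_n\ge2\Delta_n^2\ge d_n$ for all large $n$.
\item[(c)] There are no $f$, $\eta$, $Q$ and $m_0$ for which \eqref{eq:main} holds for all sources satisfying \eqref{eq:rates} with a constant smaller than $1$ in place of $1+\eps$.
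\end{enumerate}
\end{cor}

\begin{proof}
Part (a) follows from Theorem \ref{thm:upper} with $\eps=1$, since $\tau_n(\eta)$ is non-increasing in $\eta$.

For the other parts we use Theorem \ref{thm:lower} with $p$ uniform. We take the tolerance at most $\eta$, and so small that (iii) implies \eqref{eq:rates}. For (b), replace finitely many $d_n$ by zero, so that the sum is at most $\delta_0$. For (c), put $d_n=\delta$ for $n=Qm+1$ and $d_n=0$ otherwise. As $m\to\infty$, the resulting sources have $E_{Qm+1}\ge\delta-o(1)$ and $R(m)\le(1+\eps)\delta$. Here $\eps$ is arbitrarily small.
\end{proof}

Part (a) also strengthens the equipartition of the output proved in \cite{Kup20}, where the mean fluctuation $\EE|\ic_Z-H(Z)|$ is shown to be $o(n)$. For $\ell=k$ and $Z=Z\un$, the inequality $\ln x\le x-1$ gives
$$\EE|\ic_Z-H(Z)|=2\EE(\ic_Z-H(Z))^+\le2D_n+2\EE\big(\ic_Z-\ln|\bc\un|\big)^+\le2D_n+2\Delta_n.$$
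So in the situation of (a), the mean fluctuations are square-summable without any normalization.

For $\ell\ge2$, one can ask whether \eqref{eq:rates} may be relaxed to the condition that $\sum_{i\in J}b_i$ is below the conditional entropy rate of $X_J$ given $X_{>\ell}$ for every non-empty $J\subset\hat\ell$. We have not proved Theorem \ref{thm:upper} in this larger range. Theorem \ref{thm:lower} applies there as it stands.

\section{Examples}\label{sec:examples}

Let $k=\ell=1$, and encode $n$ bits into $\lfloor n/2\rfloor$ bits. Take $\gamma=\frac14\ln2$. Whatever the encodings are, some source in $\mathcal S$ satisfies
$$\Delta_n\ge\frac1{\sqrt n\,\ln n}\qquad\text{for all large }n.$$
For almost every $f$, no source in $\mathcal S$ satisfies this with $1/\sqrt{n\ln n}$ on the right-hand side. No rate of convergence is valid along all $n$, since every sequence that tends to zero has a square-summable subsequence.

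Stationarity is essential. Given $f$, let $X\un$ be uniform on the preimage of the $\lceil|\bc\un|/n\rceil$ most frequent values of $f_1\un$. Its information function is constant and at least $n\ln2-\ln n$. So these variables fit the asymptotic scheme of \cite{Kup20}, but $D_n\ge\ln(n/2)$ for large $n$.

The term with $\tau_n$ cannot be omitted either. A single word of probability $\pi$ forces $D_n\ge\pi\ln|\bc\un|-\ln2$. Take fair bits and overwrite them by zeros during the on-periods of an independent stationary alternating renewal process. Let the on-periods have small density and lengths with tail of order $n^{-3/2}$. This source is ergodic and has entropy rate close to $\ln2$. The word $0^n$ has probability at least of order $n^{-1/2}$, so $D_n\to\infty$ for every $f$.

\section{Proofs of main theorems}

\subsection*{The upper bound}

Choose an integer $Q\ge2$ and $\eta>0$ such that
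$$\frac{Q+2}{Q-1}\le1+\eps,\qquad\gamma Q\ge2\ln|\ac|+12,\qquad\eta=\frac{\gamma}{16\,Q^{Q+1}}.$$
A pair $(m,L)$ is \emph{admissible} if $L=Q^jm$ for an integer $3\le j\le Q+2$. For such a pair we consider the block lengths $Qm<n\le L/Q$.

Fix $i\le\ell$. Let $K_n$ be the least power of two that is at least $e^{n(b_i+\gamma/2)}$. An \emph{$n$-array} is a list of $K_n$ words from $\ac_i^L$, called rows. The \emph{window} of a row at offset $t\in\{0,\dots,L-n\}$ is its subword at positions $t+1,\dots,t+n$. A window is \emph{fresh} if the same word occurs in no other row, and at no other offset of its own row.

Let $P$ be a probability on $\ac_i^L$, and draw the rows of an $n$-array independently from $P$. Denote by $\pi_{n,t}(P)$ the probability that the window of the first row at offset $t$ is fresh. Denote by $\rho_{n,t}(P)$ the law of the image of this window under $f_i\un$, conditioned on freshness. If $\pi_{n,t}(P)=0$, put $\rho_{n,t}(P)=\uc$.

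\begin{pro}\label{pro:core}
For almost every $f$ there is $m_0$ such that the following holds for all admissible $(m,L)$ with $m\ge m_0$. If $W$ has an arbitrary law $P$ on $\ac_i^L$, and $W_1,\dots,W_{L/m}$ are its consecutive pieces of length $m$, then
$$\sum_{Qm<n\le L/Q}\ \sum_{t=0}^{L-n}\pi_{n,t}(P)\,\KL(\rho_{n,t}(P)\|\uc)\le\sum_{j=1}^{L/m}H(W_j)-H(W)+e^{-2m}.$$
\end{pro}

\begin{proof}
For a list $z=(z_1,\dots,z_s)$ of elements of a finite set $B$, put $|z|=s$ and
$$\Phi(z)=\max_\rho\prod_{j\le s}\rho(z_j),$$
where $\rho$ runs over the probabilities on $B$. The maximum is attained at the empirical distribution of $z$. The lists with a given empirical distribution therefore contribute at most $1$ to the sum of $\Phi$, and
\begin{equation}\label{eq:types}
\sum_{z\in B^s}\Phi(z)\le(s+1)^{|B|}.
\end{equation}

Put $n_0=Qm$ and $n_1=L/Q$. For $n_0\le n\le n_1$ we define a positive function $q_n$ on $n$-arrays. It depends on $f$ but not on $P$. First,
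$$q_{n_0}(\mathbf w)=\prod_{j=1}^{L/m}\frac{\Phi(\mathbf w_j)}{(K_{n_0}+1)^{|\ac_i|^m}},$$
where $\mathbf w_j$ is the list of the $j$-th pieces of the rows. By \eqref{eq:types}, the total mass of $q_{n_0}$ is at most $1$.

For $n>n_0$, split the rows of an $n$-array $\mathbf w$ into consecutive $(n-1)$-arrays $\mathbf w^1,\dots,\mathbf w^{K_n/K_{n-1}}$. Let $z_t$ be the list of the images under $f_i\un$ of the fresh windows of $\mathbf w$ at offset $t$. With $B=\bc_i\un$, put
$$q_n(\mathbf w)=e^{-m}\prod_sq_{n-1}(\mathbf w^s)\prod_{t=0}^{L-n}\frac{|B|^{|z_t|}\,\Phi(z_t)}{(K_n+1)^{|B|}}.$$

Fix $\mathbf w$. Its fresh windows are distinct words, so their images are independent and uniform. They are also independent of $q_{n-1}$. By \eqref{eq:types}, the last product has expectation at most $1$. So if $q_{n-1}$ has mass at most $1$, then the conditional expectation of the mass of $q_n$ is at most $e^{-m}$. By Markov's inequality, all the $q_n$ have mass at most $1$ with probability at least $1-Le^{-m}$. By the Borel--Cantelli lemma, for almost every $f$ this holds for all admissible pairs with $m$ large. Fix such an $f$.

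Now let $P$ be arbitrary, and put $c_n=-K_n^{-1}\EE\ln q_n(\mathbf w)$, where the rows are drawn independently from $P$. Gibbs' inequality gives $c_{n_1}\ge H(W)$. Taking the law of $W_j$ for $\rho$ in $\Phi(\mathbf w_j)$, we get
$$c_{n_0}\le\sum_jH(W_j)+\frac{L|\ac_i|^m\ln(K_{n_0}+1)}{K_{n_0}}.$$
Taking $\rho_{n,t}(P)$ for $\rho$ in $\Phi(z_t)$ and using the symmetry of the rows, we get
$$c_n\le c_{n-1}-\sum_t\pi_{n,t}(P)\KL(\rho_{n,t}(P)\|\uc)+\frac{m+L|\bc_i\un|\ln(K_n+1)}{K_n}.$$
We add these inequalities. By the choice of $Q$, we have $|\ac_i|^m/K_{n_0}\le e^{-6m}$, and $|\bc_i\un|/K_n\le e^{-\gamma n/4}\le e^{-3m}$ for large $m$. The other factors in the error terms, and the number of these terms, are bounded by a polynomial in $m$. So the errors add up to at most $e^{-2m}$ for large $m$.
\end{proof}

The next lemma derives freshness from equipartition.

\begin{lem}\label{lem:fresh}
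Let a source satisfy \eqref{eq:rates}, let $(m,L)$ be admissible and let $Qm<n\le L/Q$. Let $P_y$ be the law of $X_i^{(L)}$ conditioned on $X_{>i}^{(L)}=y$. For every offset $t$,
$$1-\EE_y\,\pi_{n,t}(P_y)\le4\tau_n(\eta)+2Le^{-3m}.$$
\end{lem}

\begin{proof}
Write $x=x^-x^0x^+$ and $y=y^-y^0y^+$ for the parts before, inside and after the window. Let $\phi(x,y)$ be the probability that the window is not fresh when the first row equals $x$ and the other rows are drawn from $P_y$. We claim that
\begin{equation}\label{eq:few}
\sum_{x^0}\phi(x^-x^0x^+,y)\le K_nL.
\end{equation}
Indeed, the other rows contain at most $(K_n-1)L$ words of length $n$. For each $t'\ne t$, at most one $x^0$ makes the windows of $x$ at $t$ and $t'$ equal. It is determined letter by letter, from the left if $t'<t$ and from the right if $t'>t$.

Consider the words $(x,y)$, $(x^-,y^-)$, $(x^+,y^+)$ and $y^0$. Outside an event of probability at most $4\tau_n(\eta)$, the information of each of them is within $\eta L$ of its length times the corresponding entropy rate. For such $(x,y)$, condition \eqref{eq:rates} gives
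$$\PP(x,y)\le e^{-n(b_i+\gamma)+4\eta L}\,\PP(x^-,y^-)\,\PP(y^0)\,\PP(x^+,y^+).$$
We multiply by $\phi(x,y)$ and sum over these $(x,y)$. By \eqref{eq:few}, the result is at most $K_nLe^{-n(b_i+\gamma)+4\eta L}$. Since $4\eta L\le\gamma n/4$, this is at most $2Le^{-\gamma n/4}\le2Le^{-3m}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $f$ satisfy Proposition \ref{pro:core} for all $i\le\ell$, and let $(m,L)$ be admissible with $m$ large. No lower bound on $m$ in this proof depends on the source.

For $Qm<n\le L/Q$ and $i\le\ell$, put
$$e_{i,n}=\min_t\ \EE_y\big[\pi_{n,t}(P_y)\KL(\rho_{n,t}(P_y)\|\uc)\big].$$
There are at least $L(1-1/Q)$ offsets. We apply Proposition \ref{pro:core} to $P_y$ and average over $y$. By stationarity, and since conditioning reduces entropy,
$$\sum_ne_{i,n}\le\frac Q{Q-1}\left(\frac{H(X_i^{(m)}\mid X_{>i}^{(m)})}m-\frac{H(X_i^{(L)}\mid X_{>i}^{(L)})}L+\frac{e^{-2m}}L\right).$$
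We sum over $i$, using the chain rule and the inequality $H(X_{>\ell}^{(m)})/m\ge H(X_{>\ell}^{(L)})/L$. This gives
\begin{equation}\label{eq:sume}
\sum_n\sum_{i\le\ell}e_{i,n}\le\frac Q{Q-1}\left(R(m)-R(L)+\frac{\ell e^{-2m}}L\right).
\end{equation}

Let $D_{i,n}$ and $\Delta_{i,n}$ be the mean divergence and the mean total variation distance from $\uc$ of the law of $f_i\un(X_i\un)$ given $X_{>i}\un$. The chain rule, the triangle inequality and data processing give
$$D_n\le\sum_iD_{i,n},\qquad\Delta_n\le\sum_i\Delta_{i,n}.$$
By stationarity, $D_{i,n}$ and $\Delta_{i,n}$ can be computed at the offset $t$ that defines $e_{i,n}$. They do not decrease if we condition on the whole word $y$. Given $y$, the image of the window has the law $\pi\rho+(1-\pi)\rho'$, where $\pi=\pi_{n,t}(P_y)$, $\rho=\rho_{n,t}(P_y)$ and $\rho'$ is some probability. Put $\omega=2Le^{-3m}$. Convexity, Pinsker's inequality and Lemma \ref{lem:fresh} yield
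$$D_{i,n}\le e_{i,n}+(4\tau_n(\eta)+\omega)\ln|\bc_i\un|,\qquad\Delta_{i,n}\le\sqrt{e_{i,n}/2}+4\tau_n(\eta)+\omega.$$
By the Cauchy--Schwarz inequality, it follows that
$$E_n\le\sum_ie_{i,n}+\omega\ln|\bc\un|+2\ell\omega^2.$$
Together with \eqref{eq:sume}, we obtain for large $m$
\begin{equation}\label{eq:local}
\sum_{Qm<n\le L/Q}E_n\le\frac Q{Q-1}\big(R(m)-R(L)\big)+e^{-2m}.
\end{equation}

It remains to cover all block lengths with little overlap. Put $s_a=Q^am$ and
$$\Sigma_a=\sum_{s_a<n\le s_{a+1}}E_n,\qquad R_a=R(s_a)-R(s_{a+1})\ge0.$$
If $[u,v]$ is an interval of at most $Q$ positive integers, then the pair $(s_{u-1},s_{v+2})$ is admissible. By \eqref{eq:local},
$$\sum_{a=u}^v\Sigma_a\le\frac Q{Q-1}\sum_{a=u-1}^{v+1}R_a+e^{-2s_{u-1}}.$$
We add these inequalities for the intervals $[\max(j,1),j+Q-1]$, $j\ge2-Q$. Each $\Sigma_a$ with $a\ge1$ occurs exactly $Q$ times, and each $R_a$ with $a\ge0$ occurs at most $Q+2$ times. The error terms add up to at most $Qe^{-m}$. Since $\sum_{a\ge0}R_a=R(m)$, division by $Q$ gives \eqref{eq:main}.
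\end{proof}

\subsection*{The lower bound}

Write $Z\un=g_n(X\un)$, where $g_n:\ac^n\to\bc\un$. Fix an integer $S\ge2$ and put
$$\lambda=\frac1{S-1},\qquad\xi=\frac{\min(b,1)}{5S}.$$
For a probability $P$ on $\ac^L$, let $\bar P$ be the stationary measure obtained by concatenating independent $P$-distributed blocks and shifting by a uniform offset from $\{0,\dots,L-1\}$. It is ergodic, being a factor of a tower over an i.i.d.\ process.

For a function $\varphi$ of words of a given length at most $L$, and $w,w'\in\ac^L$, let $\tilde\varphi(w,w')$ be the average of $\varphi$ over the subwords of $ww'$ at offsets $0,\dots,L-1$. Then
$$\int\varphi\,d\bar P=P^{\otimes2}(\tilde\varphi).$$

The following lemma creates the required biases at one scale, while it nearly preserves exponentially many prescribed expectations.

\begin{lem}\label{lem:step}
The following holds for all $L$ above a threshold that depends only on $S$ and the output alphabets. Let $J=\{n:L/(2S)<n\le L/S\}$, and let the numbers $a_n\ge0$ satisfy
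$$\sigma:=\sum_{n\in J}a_n^2\le\min(\xi/12,\lambda^2/4).$$
Let $P$ be a probability on $\ac^L$, and let $\cc$ be a family of at most $e^{\xi L/8}$ functions from $\ac^L\times\ac^L$ to $[0,1]$. Then there are a probability $P'$ on $\ac^L$ and functions $\psi_n:\bc\un\to\{-1,1\}$, $n\in J$, such that
\begin{enumerate}
\item[(a)] $P'\le2\Lambda P$, where $\Lambda=L^{4/\lambda}\exp\big((1+\lambda)^2\sigma L/2\big)$,
\item[(b)] $P'^{\otimes2}(\varphi)\le(1+L^{-2})\big(P^{\otimes2}(\varphi)+2e^{-\xi L/8}\big)$ for $\varphi\in\cc$,
\item[(c)] $\int\psi_n\circ g_n\,d\overline{P'}-\int\psi_n\,d\uc\ge a_n/(1+\lambda)-L^{-2}$ for $n\in J$.
\end{enumerate}
\end{lem}

\begin{proof}
For large $L$ we have $|\bc\un|\ge e^{2\xi L}$ for all $n\in J$. Consider the pairs $(n,z)$ with $n\in J$ and $z\in\bc\un$. Such a pair \emph{occurs} in a word if $g_n$ maps some subword of length $n$ to $z$.

Let $w,w'$ be independent with law $P$. A pair is \emph{heavy} if it occurs in $ww'$ with probability greater than $e^{-\xi L}$, and \emph{light} otherwise. For each $n$, at most $2Le^{\xi L}$ pairs are heavy.

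Put $\psi_n(z)=1$ for heavy pairs. For light pairs, let the $\psi_n(z)$ be independent fair signs. Let $V(u)$ be the set of light pairs that occur in a word $u$, and put
$$G(w)=\prod_{(n,z)\in V(w)}\big(1+a_n\psi_n(z)\big).$$
The factors are positive and independent with mean $1$, and there are at most $L$ of them for each $n$. For a fair sign $\psi$ and $0\le a\le\lambda/2$, expansion and Taylor's formula give
$$\EE(1+a\psi)^4\le e^{6a^2},\qquad\EE(1+a\psi)^{1+\lambda}\le1+\frac{\lambda(1+\lambda)a^2}{2(1-a)}\le e^{\lambda(1+\lambda)^2a^2/2}.$$
Hence, for every $w$,
\begin{equation}\label{eq:moments}
\begin{gathered}
\EE_\psi G(w)^4\le e^{\xi L/2},\\
\EE_\psi\big[G(w)1_{G(w)>\Lambda}\big]\le\Lambda^{-\lambda}\,\EE_\psi G(w)^{1+\lambda}\le L^{-4}.
\end{gathered}
\end{equation}

Let $\varphi(w,w')\in[-1,1]$ be allowed to depend on the signs indexed by $V(ww')$, and put
$$\langle\varphi\rangle=\sum_{w,w'}P(w)P(w')G(w)G(w')\varphi(w,w').$$
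Two terms of this sum are independent if their sets $V(ww')$ are disjoint. Each of these sets consists of at most $2L^2$ light pairs. So the sets belonging to two independent samples of $(w,w')$ meet with probability at most $2L^2e^{-\xi L}$. By \eqref{eq:moments} and the Cauchy--Schwarz inequality, the variance of $\langle\varphi\rangle$ is at most $2L^2e^{-\xi L/2}$. Thus
\begin{equation}\label{eq:cheb}
\PP_\psi\big(|\langle\varphi\rangle-\EE_\psi\langle\varphi\rangle|>e^{-\xi L/8}\big)\le2L^2e^{-\xi L/4}.
\end{equation}

We need the mean in two cases. First, let $\varphi$ not depend on the signs. We have $\EE_\psi G(w)G(w')=1$ unless $V(w)$ meets $V(w')$, which has probability at most $L^2e^{-\xi L}$. In any case, this expectation lies between $1$ and $e^{\sigma L}$. Hence
$$|\EE_\psi\langle\varphi\rangle-P^{\otimes2}(\varphi)|\le L^2e^{-\xi L/2}.$$

Second, let $\varphi_n=\widetilde{\psi_n\circ g_n}$ with $n\in J$. Let $z$ be the value of $g_n$ at offset $t$ of $ww'$. The product $G(w)G(w')\psi_n(z)$ is a polynomial in the signs with non-negative coefficients, and every monomial has expectation $0$ or $1$. So its expectation is non-negative. If $t\le L-n$, the subword lies in $w$. The expansion then contains the term $1$ if $(n,z)$ is heavy, and the term $a_n\psi_n(z)^2=a_n$ if it is light. Therefore
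$$\EE_\psi\langle\varphi_n\rangle\ge(1-1/S)a_n=\frac{a_n}{1+\lambda}.$$

Finally, $\int\psi_n\,d\uc$ has mean at most $2Le^{-\xi L}$ and variance at most $e^{-2\xi L}$. By \eqref{eq:moments}, \eqref{eq:cheb}, and the Markov and Chebyshev inequalities, for large $L$ we can fix the signs so that
\begin{gather*}
|\langle\varphi\rangle-P^{\otimes2}(\varphi)|\le2e^{-\xi L/8}\qquad(\varphi\in\cc\cup\{1\}),\\
\langle\varphi_n\rangle\ge\frac{a_n}{1+\lambda}-e^{-\xi L/8},\qquad\int\psi_n\,d\uc\le L^{-3}\qquad(n\in J),\\
P(G1_{G>\Lambda})\le L^{-3}.
\end{gather*}

Since $P(G)^2=\langle1\rangle$, the measure $G1_{G\le\Lambda}P$ has mass $1+O(L^{-3})$. Let $P'$ be its normalization. Then (a) and (b) hold for large $L$. The measures $P'$ and $GP$ differ by $O(L^{-3})$ in the $\ell^1$-norm. So $P'^{\otimes2}(\varphi_n)=\langle\varphi_n\rangle+O(L^{-3})$, which gives (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
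We use only the letters in the support of $p$. Let $\beta\ge1$ be such that each of them has probability at least $e^{-\beta}$. For a word $u$, we write $p(u)$ for its product probability. Choose $S$ with $(1+\lambda)^5\le1+\eps$, and put
$$\theta=\frac{\xi}{20\beta},\qquad a_n=(1+\lambda)\Big(\sqrt{2d_n}+\frac1n\Big),\quad n>N.$$
Then
\begin{equation}\label{eq:an}
\sum_{n>N}a_n^2\le(1+\lambda)^2\big(\sqrt{2\delta}+N^{-1/2}\big)^2.
\end{equation}
Below, $\delta_0$ is taken small and then $N$ is taken large in terms of $\delta$. Neither depends on $f$ or $(d_n)$. In particular, the sum in \eqref{eq:an} is at most $\min(\xi/12,\lambda^2/4)$.

\emph{Construction.} Put $L_j=2^jSN$ and $P_0=p^{\otimes L_0}$. For $j\ge1$, let $P_j$ be the measure $P'$ given by Lemma \ref{lem:step} for $L=L_j$ and $P=P_{j-1}^{\otimes2}$. This step defines $\psi_n$ for $2^{j-1}N<n\le2^jN$. The family $\cc$ consists of the following functions and their differences from $1$:
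\begin{enumerate}
\item $\tilde\varphi$ for $\varphi=(1+\psi_n\circ g_n)/2$, where $N<n\le2^{j-1}N$;
\item $\tilde\varphi$ for the indicators $\varphi$ of words of length at most $\theta L_j$;
\item the indicators that the first block $w$ contains two given words of length at most $\theta L_j$ at two given positions (the words and positions may coincide).
\end{enumerate}
There are $O(L_j^4e^{2\beta\theta L_j})=O(L_j^4e^{\xi L_j/10})$ of them, so the lemma applies. Using (b) for both $\varphi$ and $1-\varphi$, we see that step $j$ changes the expectation of each member of $\cc$ by at most $2L_j^{-2}$.

Put $\mu_j=\bar P_j$, and note that $\overline{P_{j-1}^{\otimes2}}=\mu_{j-1}$. By the functions of type (2), the probability $\mu_j[u]$ of the cylinder of any word $u$ converges as $j\to\infty$. The limit is a stationary measure $\mu$, and this is the required source.

\emph{Ergodicity.} Let $T$ be the shift. Fix words $u,v$, and let $j$ be large. We compare the probabilities of $[u]\cap T^{-r}[v]$ under $\mu_j$ and $\mu_{j-1}$, conditioning on the offset of the blocks of length $L_j$. Except for a proportion at most $(|u|+|v|)/L_j$ of the offsets, each of the two words lies inside one block.

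If they lie in the same block, the probabilities differ by at most $2L_j^{-2}$, by the functions of type (3). If they lie in different blocks, both probabilities factorize, and they differ by at most $4L_j^{-2}$. These bounds are summable in $j$, so $\mu_j([u]\cap T^{-r}[v])$ converges uniformly in $r$. As each $\mu_j$ is ergodic, the Ces\`aro limit of $\mu([u]\cap T^{-r}[v])$ equals $\mu[u]\mu[v]$. Hence $\mu$ is ergodic.

\emph{Proof of} (i). Let $2^{j-1}N<n\le2^jN$, so that $L_j\ge2n$. By (c) and the functions of type (1),
$$2\Delta_n\ge\int\psi_n\circ g_n\,d\mu-\int\psi_n\,d\uc\ge\sqrt{2d_n}+\frac1n-L_j^{-2}-\sum_{j'>j}4L_{j'}^{-2}\ge\sqrt{2d_n}.$$

\emph{Proof of} (ii). Let $\Lambda_j$ be the constant $\Lambda$ of step $j$. By \eqref{eq:an}, for large $N$,
$$\kappa:=\sum_{j\ge1}\frac{\ln(2\Lambda_j)}{L_j}=\frac{(1+\lambda)^2}2\sum_{n>N}a_n^2+O\Big(\frac{\ln N}N\Big)\le(1+\eps)\delta.$$
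By (a) and induction, $P_j\le e^{\kappa L_j}p^{\otimes L_j}$. A word $u$ meets at most $|u|/L_j+2$ blocks, so
\begin{equation}\label{eq:domj}
\mu_j[u]\le e^{\kappa(|u|+2L_j)}p(u).
\end{equation}
It follows that the entropy rate of $\mu_j$ is at least $-\sum_a\mu_j[a]\ln p(a)-\kappa$. The entropy rate is upper semicontinuous, being the infimum of the block entropies per letter. Therefore
$$h_{\hat k}\ge-\sum_a\mu[a]\ln p(a)-\kappa\ge H(X(1))-\kappa,$$
that is, $R(1)\le\kappa$.

\emph{Proof of} (iii). Put $\kappa'=\kappa(1+2/\theta)$, and take $\delta_0$ so small that $\kappa'\le\eta^2/(9\beta^2)$. We first show that every word $u$ satisfies
\begin{equation}\label{eq:dom}
\mu[u]\le2e^{\kappa'|u|}p(u).
\end{equation}
Let $j\ge0$ be the least index with $|u|\le\theta L_{j+1}$. If $j=0$, then $\mu_j[u]=p(u)$. Otherwise $L_j<|u|/\theta$, and \eqref{eq:domj} gives $\mu_j[u]\le e^{\kappa'|u|}p(u)$. For $j'>j$ we have $p(u)\ge e^{-\xi L_{j'}/20}$. So (b), applied to the functions of type (2), yields
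$$\mu_{j'}[u]\le(1+L_{j'}^{-2})\big(\mu_{j'-1}[u]+L_{j'}^{-2}p(u)\big).$$
Since $\prod_{j'\ge1}(1+L_{j'}^{-2})^2\le2$, inequality \eqref{eq:dom} follows. It passes to the marginal on every $I\subset\hat k$.

In particular, $h_I$ is within $\kappa'$ of $-\EE\ln p_I(X_I(1))$. The law of $X(1)$ differs from $p$ by $O(N^{-2})$. Hence $|h_I-H(p_I)|\le\eta/3$ for large $N$.

Let $n>N$, $r\ge1$ and $s=\max(r,n)$, and put $\ic'=-\ln p_I(X_I^{(r)})$. By \eqref{eq:dom},
$$\ic_{X_I^{(r)}}\ge\ic'-\kappa'r-\ln2\ge\ic'-\eta s/3.$$
The event $\ic_{X_I^{(r)}}>\ic'+\eta s/3$ has probability at most $e^{-\eta s/3}$, because $p_I^{\otimes r}$ is a probability. By Hoeffding's inequality for the product measure, and by \eqref{eq:dom},
$$\PP\big(|\ic'-rH(p_I)|>\eta s/3\big)\le4\exp\Big(\kappa's-\frac{2\eta^2s}{9\beta^2}\Big)\le4\exp\Big(-\frac{\eta^2s}{9\beta^2}\Big).$$
Outside these two events, $|\ic_{X_I^{(r)}}-rh_I|\le\eta s$. Thus $\tau_n(\eta)\le e^{-cn}$ with $c=\eta^2/(10\beta^2)$, provided $N$ is large.
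\end{proof}

\begin{thebibliography}{BBCM95}

\bibitem[BBCM95]{BBCM95}
C.~H. Bennett, G.~Brassard, C.~Cr\'epeau, and U.~M. Maurer.
Generalized privacy amplification.
{\em IEEE Trans. Inform. Theory}, 41(6):1915--1923, 1995.

\bibitem[BS\'S24]{BSS24}
B.~B\'ar\'any, K.~Simon, and A.~\'Spiewak.
Universal projection theorems with applications to multifractal analysis and the dimension of every ergodic measure on self-conformal sets simultaneously.
arXiv:2412.03529, 2024.

\bibitem[Gar26]{Gar26}
A.~Garivier.
The exhaustive Peres transform: extraction and universal coding.
arXiv:2610.26396, 2026.

\bibitem[Kup20]{Kup20}
M.~Kupsa.
On typical encodings of multivariate ergodic sources.
{\em Kybernetika}, 56(6):1090--1110, 2020. arXiv:1906.02570.

\bibitem[LKK77]{LKK77}
K.~de~Leeuw, Y.~Katznelson, and J.-P. Kahane.
Sur les coefficients de Fourier des fonctions continues.
{\em C. R. Acad. Sci. Paris S\'er. A}, 285:1001--1003, 1977.

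\bibitem[Mat07]{Mat07}
F.~Mat\'u\v{s}.
Two constructions on limits of entropy functions.
{\em IEEE Trans. Inform. Theory}, 53(1):320--330, 2007.

\bibitem[MK10]{MK10}
F.~Mat\'u\v{s} and M.~Kupsa.
On colorings of bivariate random sequences.
In {\em Proc. IEEE Int. Symp. Inform. Theory}, pages 1272--1275, 2010.

\bibitem[Naz98]{Naz98}
F.~L. Nazarov.
The Bang solution of the coefficient problem.
{\em St. Petersburg Math. J.}, 9(2):407--419, 1998.

\bibitem[RT00]{RT00}
J.~Radhakrishnan and A.~Ta-Shma.
Bounds for dispersers, extractors, and depth-two superconcentrators.
{\em SIAM J. Discrete Math.}, 13(1):2--24, 2000.

\bibitem[Sht87]{Sht87}
Yu.~M. Shtarkov.
Universal sequential coding of single messages.
{\em Problems Inform. Transmission}, 23(3):175--186, 1987.

\bibitem[SW15]{SW15}
G.~Seroussi and M.~J. Weinberger.
Optimal algorithms for universal random number generation from finite memory sources.
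{\em IEEE Trans. Inform. Theory}, 61(3):1277--1297, 2015.

\bibitem[VKV98]{VKV98}
K.~Visweswariah, S.~R. Kulkarni, and S.~Verd\'u.
Source codes as random number generators.
{\em IEEE Trans. Inform. Theory}, 44(2):462--471, 1998.

\end{thebibliography}

\end{document}
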